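# Implied Diversity for Versatile Publishing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Versatile publishing describes a privacy requirement by a set of rules, each stating that some attributes stay ℓ-diverse when others are known. Inference among rules of one common level is known to be trivial. We ask for the highest level of diversity that a set of rules forces, under the frequency form of ℓ-diversity and over finite tables with unrestricted domains. Without functional dependencies, this level is given by a linear program, and comparing it with a number written in binary is EXPTIME-complete. With functional dependencies there is a sharp boundary. For every fixed integer ℓ ≥ 2 and rational L > 1, deciding whether rules of level ℓ imply a rule of level L takes polynomial time if L ≤ ℓ and is undecidable if L > ℓ. Moreover, no algorithm approximates the level forced by dependencies and c rules within a computable factor $2^{o(c)}$. The lower bounds are reductions from no-signaling proofs and from subgroup tests.

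**Categories and Subject Descriptors:** H.2.1 [Database Management]: Logical Design

**General Terms:** Security, Theory

**Keywords:** Privacy rules, ℓ-diversity, Functional dependencies, Implication, Undecidability

## 1. INTRODUCTION

A publisher of microdata must often protect several attributes against adversaries with different knowledge. For this purpose Jin, Zhang, Zhang and Das [7] introduced *versatile publishing*, in which the requirement is a set of *privacy rules* $\mathcal Q\nrightarrow\mathcal S$. Under ℓ-diversity [11, 14], such a rule says that an adversary who knows the attributes $\mathcal Q$ of a person guesses the attributes $\mathcal S$ with probability at most $1/\ell$. We call ℓ the *level* of the rule.

Our running example has three rules of level 2, all satisfied by Table 1.

Rule 1: age $\nrightarrow$ {race, zipcode}
Rule 2: race $\nrightarrow$ {age, zipcode}
Rule 3: zipcode $\nrightarrow$ {age, race}

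**Table 1: Fourteen patients satisfying Rules 1–3**

| age | race | zipcode | count |
|---|---|---|---|
| 37 | asian | 71000 | 5 |
| 37 | asian | 72000 | 2 |
| 37 | white | 71000 | 2 |
| 55 | asian | 71000 | 2 |
| 37 | white | 72000 | 1 |
| 55 | asian | 72000 | 1 |
| 55 | white | 71000 | 1 |

### 1.1 Motivation

Jin et al. found that, when all rules share one guarantee, a rule follows from others only if it is a weakening of one of them [7, Theorem 3.1 and Corollary 3.1.1]. They also observed that functional dependencies (FDs) create further inferences [7, Theorem 3.2], and remarked that their framework extends to rules with different guarantees.

The comparison at a common level misses the fact that protection accumulates. Each of Rules 1–3 alone lets an uninformed adversary guess a whole record with probability 1/2. Together they bring this down to 5/14, and Table 1 is a worst case. A publisher who already enforces some rules would like to know how much further protection comes with them.

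### 1.2 Implied Diversity: A New Problem

Given rules, possibly some FDs, and a pair $(\mathcal Q,\mathcal S)$, we define the *implied level* as the largest L such that every table obeying the rules and FDs satisfies $\mathcal Q\nrightarrow\mathcal S$ at level L. We ask whether it can be computed, and at what cost.

### 1.3 Challenges to Computing Implied Diversity

A first approach is to multiply levels along a chain. If $\emptyset\nrightarrow A$ and $A\nrightarrow B$ hold at level 2, then $\emptyset\nrightarrow\{A,B\}$ holds at level 4. In the running example, however, chaining gives only 2, while the implied level is 14/5.

A second approach is to search for a worst table. This needs a bound on the size of such a table. We shall see that with FDs there is no computable bound, even for approximately worst tables.

### 1.4 Outline of Technical Results

Without FDs, all that matters about a row is the set of attributes on which it agrees with the adversary's guess. This leads to a linear program with $2^{|\mathcal S|}$ variables. The program can express the no-signaling proofs of Kalai, Raz and Rothblum [8], which makes the problem EXPTIME-complete.

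With FDs, the agreements among the other rows matter too. We construct rules for which any table with a sufficiently frequent record must encode a family of permutations with prescribed fixed points. The undecidability theorem of Bowen, Chapman, Lubotzky and Vidick [4, 5] then applies. The encoding can be confined to an arbitrarily small part of the table, so it works for every level above that of the premises.

### 1.5 Summary of Contributions

- Without FDs, we characterize the implied level exactly and bound its distance from the chaining estimate.
- We prove that implication without FDs is EXPTIME-complete when levels are written in binary. Hardness needs only premises of level 2 with one attribute on the right.
- With FDs and premises of an integer level ℓ ≥ 2, we prove that implication is in polynomial time for conclusions of level at most ℓ, and undecidable for each fixed rational level above ℓ.
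- With FDs and c such premises, jointly satisfiable, the implied level lies between 1 and $\ell^c$. We prove that no algorithm approximates it within a computable factor $2^{o(c)}$.

§2 gives the definitions. §3 treats inference without FDs and §4 inference with them. §5 discusses related work, §6 concludes, and the Appendix contains the longer proofs.

## 2. IMPLIED DIVERSITY

### 2.1 Notations

A *table* over a finite attribute set $\mathcal A$ is a nonempty finite multiset of tuples. Domains are not fixed in advance. A *row* is one occurrence of a tuple, and probabilities refer to a uniformly random row $t$. Thus every finitely supported distribution with rational probabilities defines a table. A *$\mathcal Q$-class* is a maximal set of rows that agree on $\mathcal Q$. An FD $\mathcal X\to\mathcal Y$ holds if rows that agree on $\mathcal X$ also agree on $\mathcal Y$.

### 2.2 Definition of Implied Level

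**DEFINITION 1.** *(Privacy Rule) Let $\mathcal Q,\mathcal S\subseteq\mathcal A$ be disjoint, with $\mathcal S\ne\emptyset$, and let $\ell>1$ be rational. A table satisfies $\mathcal Q\nrightarrow_\ell\mathcal S$ iff each value of $\mathcal S$ occupies at most a $1/\ell$ fraction of each $\mathcal Q$-class.*

This is the reading of a rule used in the proof of [7, Theorem 3.1].

**DEFINITION 2.** *(Implied Level) For a finite set $\mathcal R$ of rules and a set $\mathcal F$ of FDs, the implied level of $(\mathcal Q,\mathcal S)$ is*
$$\lambda=\inf_T\ \Big(\max_{q,s}\Pr\{t[\mathcal S]=s\mid t[\mathcal Q]=q\}\Big)^{-1},$$
*where $T$ ranges over the tables satisfying $\mathcal R\cup\mathcal F$. If there are none, $\lambda=\infty$.*

Hence $\mathcal R\cup\mathcal F$ implies $\mathcal Q\nrightarrow_L\mathcal S$ iff $\lambda\ge L$. We write $c=|\mathcal R|$, and $\mathcal Q_r\nrightarrow_{\ell_r}\mathcal S_r$ for a rule $r\in\mathcal R$.

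## 3. INFERENCE WITHOUT DEPENDENCIES

In this section $\mathcal F=\emptyset$.

### 3.1 Exact Characterization

Call a rule $r$ *relevant* if $\mathcal Q\subseteq\mathcal Q_r$ and $\mathcal S_r\subseteq\mathcal S$. Call a random vector $X\in\{0,1\}^{\mathcal S}$ *admissible* if, for every relevant $r$ and every pattern $p$ on $\mathcal Q_r\cap\mathcal S$,
$$\ell_r\Pr\{X_{\mathcal S_r}=\mathbf 1,\ X_{\mathcal Q_r\cap\mathcal S}=p\}\le\Pr\{X_{\mathcal Q_r\cap\mathcal S}=p\}.\tag{1}$$

**THEOREM 3.1.** *(Exact Level) The maximum of $\Pr\{X=\mathbf 1\}$ over admissible $X$ equals $1/\lambda$. In particular, λ is rational and computable in time polynomial in the input size and $2^{|\mathcal S|}$.*

PROOF. Take a table satisfying $\mathcal R$, and values $q,s$. Draw $t$ from the class $t[\mathcal Q]=q$, and let $X_A=1$ iff $t[A]=s[A]$. For relevant $r$, the rows of this class with a given pattern on $\mathcal Q_r\cap\mathcal S$ form a union of $\mathcal Q_r$-classes. So (1) holds, and the maximum is at least $1/\lambda$.

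Conversely, take an optimal $X$ with rational probabilities and an integer $d$ larger than every level. Define a table $T_1$ by putting 0 in all attributes of $\mathcal Q$ and in each $A\in\mathcal S$ with $X_A=1$. All other attributes get independent uniform values in $\{1,\dots,d\}$.

The table $T_1$ satisfies every rule $r$ with $\mathcal Q\subseteq\mathcal Q_r$. Indeed, given $t[\mathcal Q_r]$, a value of $\mathcal S_r$ with a nonzero entry has probability at most $1/d$. The all-zero value can occur only if $r$ is relevant, and then (1) applies. If $\mathcal Q=\emptyset$, we are done.

Otherwise, following the padding used in [13], let $T_2$ consist of all $t\in\{0,\dots,d\}^{\mathcal A}$ with $t[\mathcal Q]\neq\mathbf 0$. It satisfies every rule at level $d$, because it contains none or at least a $d/(d+1)$ fraction of each $\mathcal Q_r$-class of the full cube. Mix $T_1$ into $T_2$ with a small positive rational weight.

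If $\mathcal Q\subseteq\mathcal Q_r$, no $\mathcal Q_r$-class meets both parts, so $r$ holds. If $\mathcal Q\not\subseteq\mathcal Q_r$, every $\mathcal Q_r$-class meets $T_2$, so $r$ holds when the weight is small enough, as $d>\ell_r$. Finally, the class $t[\mathcal Q]=\mathbf 0$ is $T_1$, where $t[\mathcal S]=\mathbf 0$ has probability $\Pr\{X=\mathbf 1\}$. □

In the running example, let $m_i$ be the probability that $X$ has exactly $i$ ones. Summing (1) over the three rules gives $3m_3\le2m_2+m_1$ for $p=1$, and $m_2\le2m_1+3m_0$ for $p=0$. Three times the first inequality plus the second gives $9m_3\le5(1-m_3)$. Together with Table 1, this shows $\lambda=14/5$.

### 3.2 Accuracy of Chaining

A *chain* is a set of relevant rules, possibly empty, that can be ordered as $r_1,\dots,r_k$ with $\mathcal S_{r_i}\subseteq\mathcal Q_{r_j}$ whenever $i<j$.

**THEOREM 3.2.** *(Chain Bounds) With $C$ ranging over chains,*
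$$\max_C\prod_{r\in C}\ell_r\ \le\ \lambda\ \le\ \sum_C\prod_{r\in C}(\ell_r-1).$$
*If all levels equal ℓ and the largest chain has $k$ rules, then $\ell^k\le\lambda\le2^c\ell^k$.*

PROOF. The event that $X$ is all ones on $\mathcal S_{r_1},\dots,\mathcal S_{r_{j-1}}$ is determined by its pattern on $\mathcal Q_{r_j}\cap\mathcal S$. Applying (1) for $j=1,\dots,k$ gives the lower bound.

For the upper bound, draw a chain $C$ with probability proportional to $\prod_{r\in C}(\ell_r-1)$. Let $X$ be the indicator of $\mathcal S\cap\bigcap_{r\in C}\mathcal Q_r$. Suppose $X_{\mathcal S_r}=\mathbf 1$ for a relevant $r$. Then $r\notin C$, and $C\cup\{r\}$ is a chain with $r$ first. The new chain has $\ell_r-1$ times the weight of $C$, gives the same pattern on $\mathcal Q_r\cap\mathcal S$, and gives zeros on $\mathcal S_r$. The map $C\mapsto C\cup\{r\}$ is injective, so (1) holds. The empty chain has weight 1 and gives $X=\mathbf 1$. □

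### 3.3 Hardness of Inference

Chaining thus finds the correct power of ℓ. The exact value is much harder to find.

**THEOREM 3.3.** *With levels written in binary, deciding whether $\mathcal R$ implies $\mathcal Q\nrightarrow_L\mathcal S$ is EXPTIME-complete. It remains so when every premise has level 2 and one attribute on the right, $L$ is an integer, $\mathcal Q=\emptyset$ and $\mathcal S=\mathcal A$.*

Membership follows from Theorem 3.1, and hardness is proved in Appendix A.1. The idea is that a level-2 rule protecting an unbiased bit says exactly that the bit is independent of the left-hand side. Such independence statements describe provers who cannot signal to each other.

## 4. INFERENCE WITH FUNCTIONAL DEPENDENCIES

From now on all premises have the same integer level $\ell\ge2$.

### 4.1 Conclusions up to the Common Level

We first extend [7, Theorem 3.2] to a complete criterion, using a table in the style of Armstrong [2].

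**THEOREM 4.1.** *Let $1<L\le\ell$. Then $\mathcal R\cup\mathcal F$ implies $\mathcal Q\nrightarrow_L\mathcal S$ iff $\mathcal F\cup\{\mathcal Q\to\mathcal S\}$ implies $\mathcal Q_r\to\mathcal S_r$ for some $r\in\mathcal R$. This is decidable in polynomial time. Also, $\lambda\le\ell^c$ whenever $\mathcal R\cup\mathcal F$ is satisfiable.*

PROOF. Suppose the condition holds for $r$. If $\mathcal F$ alone implies $\mathcal Q_r\to\mathcal S_r$, no table satisfies the premises. Otherwise, computing the closure of $\mathcal Q_r$ uses $\mathcal Q\to\mathcal S$, so $\mathcal F$ implies both $\mathcal Q_r\to\mathcal Q$ and $\mathcal Q_r\cup\mathcal S\to\mathcal S_r$. By the second FD, no value of $\mathcal S$ fills more than $1/\ell$ of a $\mathcal Q_r$-class. By the first, every $\mathcal Q$-class is a union of $\mathcal Q_r$-classes. The conclusion follows.

Now let $\mathcal H$ be a set of FDs implying none of the $\mathcal Q_r\to\mathcal S_r$. Create one row for each $z\in\{1,\dots,\ell\}^{\mathcal R}$. Its value in attribute $A$ lists those $z_r$ for which $A$ is outside the $\mathcal H$-closure of $\mathcal Q_r$. Any two rows agree exactly on an intersection of closed sets, so $\mathcal H$ holds. Rule $r$ holds because $t[\mathcal Q_r]$ is independent of $z_r$, while $t[\mathcal S_r]$ determines $z_r$.

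Taking $\mathcal H=\mathcal F\cup\{\mathcal Q\to\mathcal S\}$ proves that the condition is necessary. Taking $\mathcal H=\mathcal F$ gives a table with $\ell^c$ rows and proves the last claim. □

### 4.2 Conclusions above the Common Level

Our main result is that the bound $L\le\ell$ cannot be relaxed at all.

**THEOREM 4.2.** *(Undecidability) Fix an integer $\ell\ge2$.*

*(i) For every fixed rational $L>\ell$, it is undecidable whether a set of FDs and level-ℓ rules implies $\emptyset\nrightarrow_LS$. This holds even if every premise rule has the form $A\nrightarrow_\ell S$, with a single attribute $A$ and the same single attribute $S$.*

*(ii) Let $\gamma:\mathbb N\to\mathbb N$ be computable, with $\gamma(c)=o(c)$. No algorithm, given a satisfiable set of FDs and $c$ arbitrary level-ℓ rules, and a pair $(\mathcal Q,\mathcal S)$, approximates λ within a factor $2^{\gamma(c)}$.*

Counterexample tables can be enumerated. By (i), the valid implications therefore cannot be, and they have no sound and complete effective axiomatization.

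We reduce from the following problem. Let the free group on a finite set Σ act on the right on a finite nonempty set $X$. For a finite set $K$ of group elements, put $\mathrm{fix}(x)=\{w\in K:xw=x\}$. A *subgroup test* consists of Σ, $K$ and a rational-valued function $f:2^K\to[0,1]$. Its *sofic value* is the supremum, over all finite actions, of the average of $f(\mathrm{fix}(x))$ over $x\in X$.

**THEOREM 4.3.** *(Bowen, Chapman, Lubotzky and Vidick [4]; Bowen, Chapman and Vidick [5]) No algorithm, given a subgroup test and a rational $\theta>0$, computes its sofic value within additive error θ.*

**DEFINITION 3.** *(Profile) A profile is a list $\varphi=(\varphi_1,\dots,\varphi_n)$ in which each entry is a subset of $K$ or is blank. It is η-realizable iff some finite action has disjoint sets $X_1,\dots,X_n\subseteq X$, each of size at least $(1-\eta)|X|/n$, such that $\mathrm{fix}(x)=\varphi_r$ whenever $x\in X_r$ and $\varphi_r$ is not blank. It is realizable iff it is 0-realizable.*

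### 4.3 Basic Ideas of the Reduction

Consider a table in which one value of $S$ has frequency above $1/L$. Every rule requires many other rows that agree with this frequent record on the rule's left-hand side. We introduce *markers*, attributes for which the table has barely enough such rows. This shortage divides the rows into types of almost equal size, and lets us impose an FD on selected types only.

Next we introduce *links*, attributes whose classes contain at most ℓ distinct tuples. By ℓ-diversity these tuples are equally frequent, so a link matches the rows of some types with those of others. FDs force the matchings to compose as group elements do. This last step adapts the encoding of a group in a Dowling geometry, as used by Kühne and Yashfe [9].

### 4.4 Definition of the Reduction

Fix $L>\ell$, a profile φ of length $n$, and an integer $M\ge1$ to be chosen later.

**Types.** Let $h=(\ell+1)n$. Choose integers $N,k$ with
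$$\frac Nk=\frac{L-1}{\ell-1},\qquad k>h,\qquad N-k>h.$$
The *types* are $1,\dots,N$. Label $h$ of them by the pairs $(i,r)$ with $0\le i\le\ell$ and $1\le r\le n$. The others are *idle*. *Layer* $i$ is the set of types $(i,1),\dots,(i,n)$.

**Markers.** There is a marker $g_{I,\kappa}$ for every set $I$ of $k$ types and every $\kappa\in\{1,\dots,M\}$. Let $\mathcal G$ be the set of markers, and let $\mathcal G_j=\{g_{I,\kappa}:j\in I\}$. Put
$$\beta=\frac kN+\frac1{|\mathcal G|},\qquad L'=1+\frac{\ell-1}{\beta}.$$
Since $\beta>k/N$, we have $L'<L$.

**Other attributes.** Let $W$ consist of the identity 1, the generators, their inverses, and all prefixes of the reduced words in $K$, including those words themselves. Let $\Pi=\{(u,v)\in W^2:uv\in W\}$. The remaining attributes are $S$, the links $A_w,B_w,C_w$ for $w\in W$, and $P_{u,v}$ for $(u,v)\in\Pi$.

The *main layers* of $A_w$, $B_w$ and $C_w$ are $\{0,1\}$, $\{1,2\}$ and $\{0,2\}$, respectively. The *layers* of a link are its main layers together with layers $3,\dots,\ell$. Each link thus has ℓ layers.

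**Rules.** $\mathcal R$ contains $E\nrightarrow_\ell S$ for every marker or link $E$.

**Dependencies.** For a set $J$ of at most $h$ types, "$\mathcal X\to Y$ *on* $J$" abbreviates the $M$ ordinary FDs
$$\{g_{I,\kappa}:I\supseteq J\}\cup\mathcal X\to Y\qquad(\kappa=1,\dots,M).\tag{2}$$
The set $\mathcal F$ consists of the following.

- **(F1)** $S\to\mathcal A$.
- **(F2)** $\mathcal X\to S$, for every $\mathcal X\subseteq\mathcal G$ with $|\mathcal X\setminus\mathcal G_j|\ge3$ for all types $j$.
- **(F3)** For each link $E$: $E\to S$ on each layer of $E$ separately, and $\emptyset\to E$ on $\{j\}$ for each type $j$ outside the layers of $E$.
- **(F4)** For each $(u,v)\in\Pi$: $P_{u,v}\to S$ on layer 2, and, for each $E\in\{A_u,B_v,C_{uv}\}$, $E\to P_{u,v}$ on the union of the main layers of $E$.
- **(F5)** For each non-blank $\varphi_r$ and each $w\in K$, on the union of $\{(0,r)\}$ and layer 1: $A_1\to A_w$ if $w\in\varphi_r$, and $\{A_1,A_w\}\to S$ if $w\notin\varphi_r$.

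Apart from (F1), every left-hand side contains several markers. So a single marker or link is closed under $\mathcal F$, and the table in the proof of Theorem 4.1 satisfies $\mathcal R\cup\mathcal F$. Let λ be the implied level of $(\emptyset,S)$.

**LEMMA 1.** *If φ is realizable, then $\lambda\le L'$.*

**LEMMA 2.** *Given Σ, $K$, φ and a rational $\eta>0$, one can compute an $M$ for which $\lambda<L$ implies that φ is η-realizable.*

The lemmas are proved in Appendices A.2 and A.3.

PROOF OF THEOREM 4.2. Suppose that some algorithm, on the instances just built, always halts, accepts when $\lambda\le L'$, and rejects when $\lambda\ge L$. We use it to approximate the sofic value.

Given a test and θ, choose $n\ge2^{|K|}/\theta$ and $\eta=\theta$. The *score* of a profile is $\frac1n\sum f(\varphi_r)$, summed over its non-blank entries. Run the algorithm for every profile of length $n$, with $M$ from Lemma 2. Output the largest score of an accepted profile.

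An accepted profile is θ-realizable, so its score exceeds the sofic value by at most θ. Conversely, take $n$ disjoint copies of any finite action on a set $X$. For each subset of $K$, group the points with that value of $\mathrm{fix}$ into as many parts of size $|X|$ as possible. The leftover points fill fewer than $2^{|K|}$ further parts, which we declare blank. The resulting profile is realizable, hence accepted, and its score is at least the value of the action minus θ. The output is therefore within θ of the sofic value, contradicting Theorem 4.3. This proves (i).

For (ii), take any rational $L>\ell$ and $b$ disjoint copies of an instance with $c$ rules. Add $S^{(1)},\dots,S^{(i-1)}$ to the left-hand side of every rule in copy $i$. The implied level of $(\emptyset,\{S^{(1)},\dots,S^{(b)}\})$ is exactly $\lambda^b$. It is at least $\lambda^b$ because copy $i$ satisfies $\mathcal R\cup\mathcal F$ after conditioning on $S^{(1)},\dots,S^{(i-1)}$. It is at most $\lambda^b$ by taking products of tables.

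Search for a $b$ with $(L/L')^b>4^{\gamma(cb)}$. An approximation within a factor $2^{\gamma(cb)}$ then separates $\lambda\le L'$ from $\lambda\ge L$, which we have shown to be impossible. □

## 5. RELATED WORK

ℓ-diversity is due to Machanavajjhala et al. [11], and we use the frequency form adopted in [7, 14]. The inference results of [7] concern a common level.

The closest work on different levels is Väänänen's [13]. His anonymity atoms count distinct values instead of bounding frequencies. He proved completeness of weakening for atoms with one attribute on the right, and conjectured that adding the chain rule gives a complete system in general. Our running example refutes that conjecture as well. Under his semantics Rules 1–3 force three distinct tuples, because two tuples would have to agree on every attribute. No two of the rules chain, so his axioms derive nothing above level 2. Our complexity results concern only the frequency semantics.

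Linear programming is an established tool for entailment among probability bounds. Atserias, Balcázar and Piceno [3] apply it to partial implications. There each premise is one linear inequality, whereas a privacy rule constrains every value of its left-hand side. Gavinsky and Pudlák [6] bound joint min-entropy under bounded independence, which is a related extremal question for one symmetric family of constraints.

Undecidability is known for conditional independence implication [9, 10], for limits of entropy functions [15], and for linear information inequalities [16]. These results concern independence or Shannon entropy. A privacy rule instead gives a lower bound on worst-case conditional min-entropy. To our knowledge, no undecidability or inapproximability result was known for such bounds combined with FDs.

## 6. CONCLUSION

Inference among privacy rules is easy as long as the conclusion is no stronger than the common level of the premises. Without that restriction it is EXPTIME-complete. With FDs it is undecidable at every higher rational level, and the implied level cannot even be approximated. These limits apply to reasoning about all tables of a schema, and checking one given table remains easy. We leave open the complexity without FDs when the level of the conclusion is fixed, or when a constant-factor approximation suffices.

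## 7. REFERENCES

[1] N. Alon, O. Goldreich, and Y. Mansour. Almost k-wise independence versus k-wise independence. *Information Processing Letters*, 88(3), 2003.

[2] W. W. Armstrong. Dependency structures of data base relationships. In *IFIP Congress*, 1974.

[3] A. Atserias, J. L. Balcázar, and M. E. Piceno. Relative entailment among probabilistic implications. arXiv:1501.04826.

[4] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[5] L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[6] D. Gavinsky and P. Pudlák. On the joint entropy of d-wise-independent variables. arXiv:1503.08154.

[7] X. Jin, M. Zhang, N. Zhang, and G. Das. Versatile publishing for privacy preservation. In *KDD*, 2010. Theorem numbers refer to the technical report.

[8] Y. T. Kalai, R. Raz, and R. D. Rothblum. How to delegate computations: The power of no-signaling proofs. In *STOC*, 2014.

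[9] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

[10] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6), 2023.

[11] A. Machanavajjhala, J. Gehrke, D. Kifer, and M. Venkitasubramaniam. ℓ-diversity: Privacy beyond k-anonymity. In *ICDE*, 2006.

[12] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

[13] J. Väänänen. An atom's worth of anonymity. arXiv:2210.07834.

[14] X. Xiao and Y. Tao. Anatomy: Simple and effective privacy preservation. In *VLDB*, 2006.

[15] G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302.

[16] Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918.

## APPENDIX

## A. PROOFS

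### A.1 Proof of Theorem 3.3

A *strategy* for several provers assigns a distribution on answer tuples to each question tuple. It is *no-signaling* if, for every set of provers, the distribution of their answers depends only on their own questions. We use the following result.

**THEOREM A.1.** *(Kalai, Raz and Rothblum [8]) Every language in EXPTIME has a one-round proof system with polynomially many provers and a probabilistic polynomial-time verifier, with two properties. For a member, there are provers, each answering by a function of its own question, who are accepted with probability 1. For a non-member, every no-signaling strategy is accepted with probability at most 1/2.*

Fix such a language and an input. We construct an implication that holds iff the input is a non-member. This suffices because EXPTIME is closed under complement. By Theorem 3.1 we may work with admissible bit vectors. For a set $D$ of bits, $\Pr[D]$ denotes the probability that all of them are 1.

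**Step 1: Independence conditions.** Introduce bits for the questions $q$, of total length $B$, and for the verifier's coins ρ. Take a polynomial-size circuit of fan-in two that, on input $(\rho,q,a)$, outputs 1 iff $q$ differs from the questions generated by ρ or the verifier accepts the answers $a$. Represent each answer bit and each gate value as the XOR of two new bits, called its *shares*. Let $n$ be the total number of bits. A polynomial-size CNF ψ states that all gates are correct and the output is 1.

A *condition* $(Q,x)$ says that the bit $x$ is uniform and independent of the bits in $Q$ taken jointly. We impose two kinds:

- For each bit $x$ of prover $i$'s question, $Q$ consists of all other question bits and the shares of the other provers' answers.
- For each coin $x$, $Q$ consists of the question bits, all answer shares, and the earlier coins.

For a member, choose $q$ and ρ uniformly and independently, use the honest answers, and split values into shares with fresh random bits. Then every bit is uniform, all conditions hold, and ψ is always true.

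For a non-member, take any distribution meeting the conditions. The first kind makes $q$ uniform and makes the law of $a$ given $q$ no-signaling, as one sees by changing one question bit at a time. The second kind makes ρ uniform and independent of $(q,a)$. Hence
$$\Pr\{\psi\text{ is false}\}\ge2^{-B-1}.\tag{3}$$

**Step 2: Rules and demands.** For each bit $z$ create attributes $z$ and $\bar z$. The *forbidden sets* are the pairs $\{z,\bar z\}$ and, for each clause of ψ, the set of negations of its literals. For each forbidden set $C=\{s_1,\dots,s_b\}$ create new attributes $y_0,\dots,y_b$. Let $\mathcal A_0$ be the set of all these attributes. The rules, all of level 2, are:

- $\emptyset\nrightarrow z$ and $\emptyset\nrightarrow\bar z$ for each bit;
- $Q\nrightarrow x$ for each condition;
- $C\nrightarrow y_i$ for $0\le i<b$, and $C\cup\{y_0\}\nrightarrow y_b$, for each forbidden set.

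A *demand* $(D,e)$ asks that $\Pr[D]\ge2^{-e}$. We demand $e=1$ for each $\{z\}$, $\{\bar z\}$ and $\{y_0\}$, and $e=2$ for each $\{s_i,y_{i-1},y_i\}$.

For a member, all rules and demands can be met. Extend the distribution of Step 1 by $\bar z=1-z$. In each forbidden set there is a first index $i$ with $s_i=0$. Take fresh uniform bits $y,y'$, and set $y_j=y$ for $j<i$ and $y_j=y'$ for $j\ge i$. Each $y_j$ is uniform given $C$, and $y_b$ is uniform given $C$ and $y_0$. Also $s_j=1$ implies $y_j=y_{j-1}$, which gives the demands with $e=2$.

For a non-member, we claim that no admissible vector meets all demands within additive error $\eta=2^{-d}$, for a suitable polynomially bounded $d\ge3$. Suppose one does. The rules give $\Pr[s_i,y_{i-1}]\le1/4$, so $\Pr\{s_i=y_{i-1}=1,\ y_i=0\}\le\eta$. Consequently
$$\Pr[C,y_0]-b\eta\le\Pr[C,y_0,y_b]\le\tfrac12\Pr[C,y_0],$$
and so $\Pr[C,y_0]\le2b\eta$. The rule $C\nrightarrow y_0$ gives
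$$\tfrac12-\eta\le\Pr[y_0]\le\Pr[C,y_0]+\tfrac12(1-\Pr[C]).$$
Thus $\Pr[C]\le(4b+2)\eta$. Applying this to $\{z,\bar z\}$ also gives $\Pr\{z=\bar z=0\}\le12\eta$. So the law μ of the $n$ original bits falsifies ψ with probability $O(|\psi|\eta)$.

We now repair the conditions by deleting Fourier coefficients, in the spirit of [1]. For a condition $(Q,x)$, the corresponding rule and demand give
$$\sum_p\big|\Pr\{Q=p,x=0\}-\Pr\{Q=p,x=1\}\big|=1-2\Pr[x]\le2\eta.$$
Hence $|\mathbb E_\mu(-1)^{\sum_{z\in U}z}|\le2\eta$ whenever $x\in U\subseteq Q\cup\{x\}$. The condition holds exactly iff all these expectations vanish.

Let $\mu_0$ be μ with these Fourier coefficients deleted, for all conditions. Then $|\mu_0-\mu|\le2\eta$ pointwise. The function $(\mu_0+2\eta)/(1+2^{n+1}\eta)$ is a probability distribution, meets all conditions, and is pointwise at most $\mu+4\eta$. It falsifies ψ with probability $O((|\psi|+2^n)\eta)$. For a large enough polynomial $d$, this contradicts (3).

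**Step 3: Removing the demands.** Put $k=|\mathcal A_0|+d$ and $L=(1+2\eta)2^k$, which is an integer. For each demand $(D,e)$ add new attributes $w_1,\dots,w_{k-e}$ and the level-2 rules
$$D\cup\{w_1,\dots,w_{i-1}\}\nrightarrow w_i\qquad(1\le i\le k-e).$$
Let $\mathcal A$ be the set of all attributes, and let λ be the implied level of $(\emptyset,\mathcal A)$.

If $\lambda<L$, some admissible vector has $\Pr[\mathcal A]>(1-2\eta)2^{-k}$. The new rules give $\Pr[D]\ge2^{k-e}\Pr[\mathcal A]\ge2^{-e}-\eta$ for every demand. By Step 2 the input is a member.

Conversely, for a member, mix the distribution of Step 2 with the uniform distribution on $\{0,1\}^{\mathcal A_0}$, giving the latter weight η. The inequalities (1) are preserved. Moreover $\Pr[\mathcal A_0]\ge2^{-k}$, and $\Pr[D]\ge(1-\eta)2^{-e}$ for every demand.

Realize the mixture on an atomless probability space. Choose an event $Z$ of probability $(1-\eta)2^{-k}$ on which all of $\mathcal A_0$ is 1. For each demand choose events
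$$\{D=\mathbf 1\}\supseteq Z_1\supseteq\dots\supseteq Z_{k-e}=Z,\qquad\Pr(Z_i)=(1-\eta)2^{-e-i},$$
and let $w_i$ be the indicator of $Z_i$. The resulting vector is admissible and is all ones on $Z$. Hence $\lambda\le2^k/(1-\eta)<L$. □

### A.2 Proof of Lemma 1

**The table.** Let an action on $X=X_1\cup\dots\cup X_n$ realize φ, and let $\nu=|X|/n$. Give each type ν *points*. Those of type $(i,r)$ are the pairs $(i,x)$ with $x\in X_r$, and idle types get dummy points. Let $D=|\mathcal G\setminus\mathcal G_j|=(1-k/N)|\mathcal G|$, and choose a prime $p>\max(|\mathcal G|,N\nu D)$.

The table has a *root* tuple, with a special value $*$ in every attribute. It also has one tuple for each triple $(\pi,e,\rho)$, where π is a point, $1\le e\le D$ and $\rho\in\mathbb F_p$. The type of this tuple is that of π. The root has multiplicity $m_0$. The other tuples have a common multiplicity, and together fill $(\ell-1)m_0/\beta$ rows. We choose $m_0$ so that these numbers are integers.

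Encode the pairs $(\pi,e)$ injectively as elements $s(\pi,e)\in\mathbb F_p$. Give the markers distinct nonzero labels $\alpha_g\in\mathbb F_p$. A tuple $(\pi,e,\rho)$ of type $j$ has the following values.

- $S$ holds the triple itself.
- A marker $g$ holds $*$ if it lies in $\mathcal G_j$ or is the $e$-th element of $\mathcal G\setminus\mathcal G_j$. Otherwise it holds $s(\pi,e)+\alpha_g\rho$. These are Shamir shares [12], and any two of them determine the tuple.
- A link with subscript $w$ holds $(xw,e,\rho)$ if $\pi=(i,x)$ and $i$ is its lower main layer. It holds $(x,e,\rho)$ if $\pi=(i,x)$ and $i$ is another of its layers. Otherwise it holds $*$.
- $P_{u,v}$ holds $(xuv,e,\rho)$, $(xv,e,\rho)$ or $(x,e,\rho)$ when π is $(0,x)$, $(1,x)$ or $(2,x)$, respectively. Otherwise it holds $*$.

**The rules hold.** Each type has $(\ell-1)m_0/(\beta N)\le m_0$ rows, because $\beta N>k>\ell$. So no tuple has multiplicity above $m_0$, and every class with at least $\ell m_0$ rows is ℓ-diverse in $S$.

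A marker holds $*$ in a fraction $k/N+(1-k/N)/D=\beta$ of the non-root rows. Its $*$-class therefore has exactly $\ell m_0$ rows. Each other class of $g_{I,\kappa}$ contains a tuple of every type outside $I$. It thus consists of at least $N-k\ge\ell$ equally frequent tuples.

The $*$-class of a link contains the root and all idle rows. Since $\beta N\le k+1\le N-h$, it has at least $\ell m_0$ rows. Every other class of the link consists of ℓ equally frequent tuples, one from each of its layers.

**The FDs hold.** (F1) is immediate. A set $\mathcal X$ in (F2) contains at least two shares of every non-root tuple, so (F2) holds.

Consider an FD of the form (2) and a type $j\notin J$. The number of sets $I\supseteq J$ avoiding $j$ is $\binom{N-1-|J|}{k-|J|}\ge3$. So the left-hand side contains at least two shares of each tuple of type $j$, and such a tuple agrees there with no other tuple. It remains to check $\mathcal X\to Y$ among the root and the tuples with types in $J$. When $\mathcal X\neq\emptyset$, these tuples differ from the root on $\mathcal X$, so the root can be ignored.

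For (F3), a link identifies the tuple within each of its layers, and holds $*$ outside them. For (F4), $P_{u,v}$ identifies the tuple in layer 2. It equals $B_v$ on layers 1 and 2, and equals $C_{uv}$ on layers 0 and 2. On layers 0 and 1 it is obtained from $A_u$ by applying $v$ to the first component.

For (F5), two distinct tuples of the types concerned that agree on $A_1$ have points $(0,x)$ and $(1,x)$, with $x\in X_r$, and the same $e,\rho$. They agree on $A_w$ iff $xw=x$, that is, iff $w\in\varphi_r$. This is what (F5) requires.

The root has frequency $1/L'$, so $\lambda\le L'$. □

### A.3 Proof of Lemma 2

Suppose a table satisfies $\mathcal R\cup\mathcal F$ and some value of $S$ has frequency above $1/L$. By (F1), the rows with this value are copies of one tuple, which we call the *root*. Say that a cell is a *star* if it agrees with the root. Let there be $m_0$ root rows and $m$ other rows, so that $m<(L-1)m_0$.

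Put $\delta=2m/M$. All constants in $O(\cdot)$ below are computable from $\ell,N,k,n$ and $W$. They do not depend on $M$ or on the table.

**Step 1: Recovering the types.** By its rule, each marker is a star in at least $(\ell-1)m_0>km/N$ non-root rows.

Compare a non-root tuple with the root. By (F2) there is a $j$ such that at most two of its starred markers lie outside $\mathcal G_j$. Choose one such $j$ as the type of the tuple, and call those stars *extra*. The table has at most $2m$ extra stars. Fix a κ such that the markers $g_{I,\kappa}$ together carry at most δ of them.

For a set $I$ of $k$ types, let $m(I)$ count the rows with type in $I$. Let $m^*(I)$ count those among them in which $g_{I,\kappa}$ is a star. Then
$$km/N-\delta\le m^*(I)\le m(I).$$
The average of $m(I)$ over all $I$ is exactly $km/N$. Hence both $m(I)$ and $m^*(I)$ equal $km/N+O(\delta)$ for every $I$. Comparing sets $I$ that differ by one exchange shows that each type has $m/N+O(\delta)$ rows.

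Call a row of type $j$ *good* if $g_{I,\kappa}$ is a star for all $I\ni j$, and *bad* otherwise. There are at most $\sum_I(m(I)-m^*(I))=O(\delta)$ bad rows. By (2), each dependency "$\mathcal X\to Y$ on $J$" holds as an ordinary FD among the root and the good rows with types in $J$.

**Step 2: Recovering the matchings.** Let $E$ be a link. Applying (F3) to a good row and the root shows that $E$ is a star in that row exactly when its type is outside the layers of $E$.

Consider an $E$-class that does not contain the root, and suppose it has $b$ bad rows. By (F3) and (F1), its good rows in each layer $i$ of $E$ are $n_i\ge0$ copies of a single tuple. It has no other good rows. The rule $E\nrightarrow_\ell S$ gives
$$\ell\max_in_i\le b+\sum_in_i\le b+(\ell-1)\max_in_i+\min_in_i.$$
Therefore $\max_in_i-\min_in_i\le b$.

Number the copies of every tuple $1,2,\dots$. Match two good rows, one from each main layer of $E$, if they agree on $E$ and have the same number. Summing the last inequality over the classes shows that only $O(\delta)$ rows of these two layers are unmatched.

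Let $Y_i$ be the set of rows in layer $i$. The links $A_w,B_w,C_w$ thus give partial bijections
$$a_w:Y_0\to Y_1,\qquad b_w:Y_1\to Y_2,\qquad c_w:Y_0\to Y_2,$$
each missing $O(\delta)$ rows on either side. We compose maps from left to right. We write $\approx$ if two maps are both defined and equal on all but $O(\delta)$ rows. This relation is preserved by inversion and by composition with such partial bijections.

**Step 3: Recovering the action.** Let $(u,v)\in\Pi$ and $y\in Y_0$. If $ya_ub_v$ and $yc_{uv}$ are both defined, then by (F4) both agree with $y$ on $P_{u,v}$. They are good rows of layer 2, so by (F4) and (F1) they are copies of the same tuple. They also have the same number, and hence coincide. Thus
$$a_ub_v\approx c_{uv}.\tag{4}$$
In particular $a_1b_v\approx c_v\approx a_vb_1$ for every $v\in W$. Define $\tau_w=a_wa_1^{-1}$ on $Y_0$. For $(u,v)\in\Pi$,
$$\tau_u\tau_va_1b_1\approx a_ua_1^{-1}a_vb_1\approx a_ub_v\approx c_{uv}\approx a_{uv}b_1\approx\tau_{uv}a_1b_1.$$
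Cancelling $a_1b_1$ gives $\tau_u\tau_v\approx\tau_{uv}$. Also $\tau_1\approx\mathrm{id}$.

For each generator $s$, extend $\tau_s$ to a permutation $\sigma_s$ of $Y_0$. This defines an action σ of the free group. Since $(s,s^{-1})\in\Pi$, we have $\tau_{s^{-1}}\approx\sigma_s^{-1}$. Induction on prefixes then gives $\tau_w\approx\sigma_w$ for all $w\in K$.

**Step 4: Recovering the profile.** Let $\varphi_r$ be non-blank and $w\in K$. Take a row $y$ of type $(0,r)$ for which $ya_1$ and $ya_w$ are defined.

If $w\in\varphi_r$, then (F5) shows that $y$ and $ya_1$ agree on $A_w$. They have the same number, so $ya_w=ya_1$.

If $w\notin\varphi_r$, then $ya_w\ne ya_1$. Otherwise $y$ and $ya_1$ would agree on both $A_1$ and $A_w$, and by (F5) and (F1) they would be copies of one tuple. This is impossible because their types differ.

Hence, under σ, all but $O(\delta)$ rows $y$ of type $(0,r)$ have $\mathrm{fix}(y)=\varphi_r$. Let $X_r$ be the set of these rows. For blank $\varphi_r$, let $X_r$ consist of all rows of type $(0,r)$. Since $\delta=2m/M$,
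$$|X_r|\ge\frac mN-O\!\left(\frac mM\right),\qquad|Y_0|=\frac{nm}N+O\!\left(\frac mM\right).$$
For a computable choice of $M$, the set $Y_0$ is nonempty and $|X_r|\ge(1-\eta)|Y_0|/n$ for every $r$. So φ is η-realizable. □
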